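# APPROXIMATE PARTITIONS OF SPARSE JACOBIAN MATRICES AND THE RANDOMIZED SATISFIABILITY HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coleman and Moré proved that grouping the columns of a sparse Jacobian matrix optimally is NP-complete, even for square matrices, and that sequential coloring is within a factor $O(n^{1/2})$ of optimal on matrices of order $n$. We show that under the randomized Satisfiability Hypothesis no polynomial algorithm achieves the factor $n^{1/2}/(\log n)^{\varepsilon}$, for any $\varepsilon>0$. Under the same hypothesis, the time needed to achieve the factor $n^{1/2-\gamma}$, where $0<\gamma<1/2$, is $2^{n^{2\gamma\pm o(1)}}$. We also give a polynomial algorithm with factor $\varepsilon n^{1/2}$ for fixed $\varepsilon$ and large $n$, and we extend the bounds for polynomial algorithms to band matrices, with the bandwidth in place of $n$.

## 1. Introduction

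Curtis, Powell, and Reid [1974] observed that several columns of a sparse Jacobian matrix can be estimated from a single difference of function values, provided that no row has a nonzero in two of them. It is therefore desirable to divide the columns into as few such groups as possible. In this paper we ask how close an efficient algorithm can come to the least number of groups.

Coleman and Moré [1981] treated this partition problem as a graph coloring problem. Their Theorem 3.3 shows that it is NP-complete for square matrices. Their bound (4.6) shows that on a matrix with $m$ rows every sequential coloring algorithm is within a factor $O(m^{1/2})$ of optimal. They also proved that this factor is attained by the algorithms they studied, which leaves open the possibility that other algorithms do much better.

Later work restricted this possibility. Feige and Kilian [1998] and Zuckerman [2007] showed that it is NP-hard to approximate the chromatic number of a graph with $N$ vertices within $N^{1-\varepsilon}$. By passing to the incidence matrix, one finds that the factor $n^{1/2-\varepsilon}$ is NP-hard for matrices of order $n$. Results of this type appear in Agnarsson, Greenlaw, and Halldórsson [2000] and in Agnarsson and Halldórsson [2005]. The strongest published bound that we know follows in the same way from Khot and Ponnuswami [2006]. It excludes the factor

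$$n^{1/2}\big/\,2^{(\log n)^{3/4+\varepsilon}}$$

unless NP has randomized quasi-polynomial algorithms.

We prove that, under the same assumption, the exponent $3/4+\varepsilon$ can be replaced by any $\varepsilon>0$. Under the stronger randomized Satisfiability Hypothesis we exclude the factor

$$n^{1/2}\big/(\log n)^{\varepsilon}.$$

More precisely, this hypothesis implies that no polynomial algorithm can distinguish matrices for which $8n^{1/2}$ groups suffice from matrices in which every group has at most $(\log n)^\varepsilon$ columns. The partition problem then behaves differently from general graph coloring, where the algorithm of Johnson [1974] already gains a full logarithmic factor over sequential coloring.

Section 2 states the problem and the hypotheses. In Section 3 we construct a probabilistic test for satisfiability, and in Section 4 we convert this test into a matrix and prove the main result, Theorem 4.3. We also obtain a lower bound, under the randomized Satisfiability Hypothesis, on the time needed for the factor $n^{1/2-\gamma}$. Section 5 presents an algorithm whose running time has the matching exponent. In Section 6 we treat band matrices that need not be dense within the band.

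Apart from standard inequalities, the proofs use one earlier result, which is stated as Theorem 3.1. The origins of the techniques are noted as they appear.

## 2. Estimation of Jacobians and Approximate Coloring

Let $A$ be an $m$ by $n$ matrix. The graph $G(A)$ has the columns of $A$ as vertices, and two columns are adjacent if some row has a nonzero in both. A *group* is a set of pairwise nonadjacent columns, and a *consistent partition* is a partition of the columns into groups, that is, a coloring of $G(A)$.

We write $\chi(A)$ for the least number of groups in a consistent partition, $\alpha(A)$ for the size of the largest group, and $\rho_{\max}$ for the largest number of nonzeroes in a row. Clearly

$$\chi(A)\ge\rho_{\max},\qquad \chi(A)\ge n/\alpha(A). \tag{2.1}$$

**Approximation Problem.** Given $A$, obtain a consistent partition with at most $R\,\chi(A)$ groups.

An algorithm which solves this problem has *ratio* $R$. A randomized algorithm is required to succeed with probability $2/3$. When $R$ is a function of a parameter such as $n$, it is only required for large values of the parameter. We use $\log$ for the logarithm to base 2.

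The *size* $s$ of a 3-CNF formula is the number of variables plus the number of clauses. Our lower bounds use one of two assumptions.

**Hypothesis rQP.** No randomized algorithm decides the satisfiability of 3-CNF formulas in time $2^{(\log s)^{O(1)}}$.

**Hypothesis rSH.** For every $\eta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas in time $2^{O(s^{1-\eta})}$.

The first is the assumption of Khot and Ponnuswami [2006]. The second is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [1990]. It is not affected by the recent refutations of the Exponential Time Hypothesis, which only save logarithmic factors in the exponent. See the MIT Hardness Group [2026] for a discussion and for equivalent forms.

## 3. Label Cover and Uniform Views

We need a test for satisfiability with two features. The probability of a false acceptance must be much smaller than the reciprocal of the number of ways of passing the test. Also, for a satisfiable formula all ways of passing must be equally likely. The use of the second feature to obtain colorings is due to Feige and Kilian [1998].

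A *label cover instance* consists of a bipartite graph with sides $U$ and $W$, possibly with multiple edges, finite sets $X$ and $Y$, and a map $\pi_e:Y\to X$ for each edge $e$. A labeling assigns $x_u\in X$ to each $u\in U$ and $y_w\in Y$ to each $w\in W$. It satisfies $e=(u,w)$ if $\pi_e(y_w)=x_u$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem 3.1** (Bafna, Minzer, and Vyas [2024, Theorem 1.2]). *For each $\delta>0$ there is a polynomial algorithm which maps a 3-CNF formula of size $s$ to a label cover instance of size $s(\log s)^{O(1)}$, with $|X|$ and $|Y|$ bounded in terms of $\delta$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

A standard sampling argument makes the graph regular. Here and below we ignore the probability $o(1)$ that a sampling procedure, implemented with fair coins, exceeds its time bound.

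**Lemma 3.2.** *In Theorem 3.1 we may require that $|U|=|W|=\nu$ with $s\le\nu\le s(\log s)^{O(1)}$, and that all vertices have the same degree $D$, depending only on $\delta$. The algorithm is then randomized and errs with probability $o(1)$.*

Proof: Apply Theorem 3.1 with $\delta/2$, and let $\nu$ be the number of edges. By taking disjoint copies of the instance we may assume that $\nu\ge s$. Replace each vertex by as many copies as its degree, so that each side has $\nu$ vertices.

In one round, choose for each old vertex a random bijection between its edges and its copies. For each old edge $e$, join the two copies assigned to $e$ by an edge with map $\pi_e$. This gives a perfect matching, and the new graph is the union of $D$ independent rounds. Value 1 is clearly preserved.

Suppose that the old value is at most $\delta/2$, and fix a labeling of the copies. In a round, an old edge receives independent uniform copies of its endpoints. The expected number of satisfied edges is thus the same as when each old vertex takes the label of a random copy, and so is at most $\delta\nu/2$.

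Now reveal the $2D\nu$ values of the bijections one at a time. A transposition in one bijection affects two edges, so the resulting martingale has differences at most 2. By Azuma's inequality, more than $\delta D\nu$ edges are satisfied with probability at most $\exp(-\delta^2D\nu/64)$. There are $(|X||Y|)^\nu$ labelings, and the result follows for a large constant $D$. ∎

For the rest of this section we fix such an instance, with $\delta=2^{-1460}$.

Regard $x_u$ and $y_w$ as variables, and introduce further variables $z_u,z_w,z'_w$ which range over $\mathbf F_2^{326}$. Define three vector spaces of functions with values in $\mathbf F_2$:

$$\begin{aligned}
\mathcal F_u&=\{\varphi(x_u)+\lambda\cdot z_u\},\\
\mathcal H_w&=\{\varphi(y_w)+\lambda\cdot z_w\},\\
\mathcal G_w&=\{\varphi(y_w,z_w,(z_u)_{u\text{ adjacent to }w})+\lambda\cdot z'_w\}.
\end{aligned}$$

In each case $\varphi$ is an arbitrary function of its arguments, and $\lambda\in\mathbf F_2^{326}$ is called the *mask*. These spaces have bounded size, and $\mathcal G_w$ contains $\mathcal H_w$ and all products of members of $\mathcal H_w$. If $e=(u,w)$ and $f\in\mathcal F_u$, then substituting $\pi_e(y_w)$ for $x_u$ gives a function $f^e\in\mathcal G_w$. The map $f\mapsto f^e$ is linear.

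A *table* $P$ consists of maps $P_u:\mathcal F_u\to\mathbf F_2$ and $P_w:\mathcal G_w\to\mathbf F_2$, one for each vertex, such that

$$P_w(g+1)=P_w(g)+1. \tag{3.1}$$

We store one bit for each $f\in\mathcal F_u$ and one bit for each pair $\{g,g+1\}\subset\mathcal G_w$. A table is then an arbitrary assignment of bits to at most $c\nu$ *positions*, where $c$ is an integer constant.

A *test* is drawn as follows. Choose $u\in U$ uniformly, and choose edges $e_t=(u,w_t)$ at $u$ independently and uniformly for $1\le t\le9$. For $1\le t,i,j\le 9$ choose, independently and uniformly,

$$f_{ij}\in\mathcal F_u,\qquad g_{tj}\in\mathcal G_{w_t},\qquad h_{ti},\,h'_{tj}\in\mathcal H_{w_t}. \tag{3.2}$$

There are $4\cdot81=324$ functions in (3.2). A table *passes* the test if it satisfies the 729 equations

$$P_{w_t}\big(g_{tj}+f_{ij}^{e_t}+h_{ti}h'_{tj}\big)=P_{w_t}(g_{tj})+P_u(f_{ij})+P_{w_t}(h_{ti})\,P_{w_t}(h'_{tj}). \tag{3.3}$$

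This is a variant of the test of Håstad and Khot [2005], and the analysis below uses the conditioning method of Håstad and Wigderson [2003]. Since both factors of the product lie on the side $W$, no special property of the maps $\pi_e$ is needed.

**Lemma 3.3.** *If the instance has value at most $\delta$, then every table passes a random test with probability at most $2^{-728}$.*

Proof: Let $Z_{tij}$ be $1$ if (3.3) holds and $-1$ otherwise. The probability of passing is

$$2^{-729}\sum_S \mathrm E\prod_{(t,i,j)\in S}Z_{tij},$$

where $S$ ranges over all sets of triples. It suffices to show that for nonempty $S$ the expectation is at most $2\delta^{1/2}=2^{-729}$. By symmetry we may assume that $(1,1,1)\in S$. Write $e,w,f,g,h,h'$ for $e_1,w_1,f_{11},g_{11},h_{11},h'_{11}$, and set $B=(-1)^{P_w}$.

Let $\omega$ consist of the functions $f_{ij}$ with $(i,j)\ne(1,1)$, together with all edges and functions with index $t\ge2$. Given $u$, the choices of $\omega$ and $e$ are independent. The product of $(-1)^{P_u(f)}$ and the factors with $t\geq2$ is a function $\Phi(f)$ with values $\pm1$. This function is determined by $u$ and $\omega$, and does not depend on $e$.

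Now fix everything except $f,g,h,h'$. Among these four functions, a factor $Z_{1ij}$ with $j\ne1$ involves at most $h$, and a factor $Z_{1i1}$ with $i\ne1$ involves only $g$ and $h'$. Apply the identity

$$(-1)^{ab}=\tfrac12\big(1+(-1)^a+(-1)^b-(-1)^{a+b}\big)$$

with $a=P_w(h)$ and $b=P_w(h')$. The conditional expectation becomes half the sum of four terms of the form

$$I=\mathrm E\;\Phi(f)\,\Theta(h)\,\Psi(g,h')\,B(g+f^e+hh'),$$

where $\Theta$ and $\Psi$ have values $\pm1$.

To estimate $I$, expand $B(g)=\sum_\xi\hat B(\xi)(-1)^{\xi(g)}$ over the linear functionals $\xi$ on $\mathcal G_w$, and expand $\Phi$ likewise. Set $\xi^e(f)=\xi(f^e)$ and $\psi_\xi(h')=\mathrm E_g\Psi(g,h')(-1)^{\xi(g)}$. Then

$$I=\sum_\xi\hat B(\xi)\,\hat\Phi(\xi^e)\;\mathrm E_{h,h'}\,\Theta(h)\psi_\xi(h')(-1)^{\xi(hh')}. \tag{3.4}$$

Let $1_y$ be the indicator function of $y_w=y$, and let $Y(\xi)=\{y:\xi(1_y)=1\}$. On the functions $1_y$, the bilinear form $\xi(hh')$ has a diagonal matrix with $|Y(\xi)|$ ones. Its rank $d$ on $\mathcal H_w$ is therefore at least $|Y(\xi)|$.

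For fixed $h$, the average of $\psi_\xi(h')(-1)^{\xi(hh')}$ over $h'$ is a Fourier coefficient of $\psi_\xi$. As $h$ varies, the index of this coefficient is uniform on $2^d$ functionals. By Parseval's identity, the inner expectation in (3.4) has modulus at most $2^{-d/2}(\mathrm E\,\psi_\xi^2)^{1/2}$. Since $\sum_\xi\mathrm E\,\psi_\xi^2=1$, the Cauchy–Schwarz inequality gives

$$I^2\le J,\qquad\text{where}\quad J=\sum_\xi\hat B(\xi)^2\,\hat\Phi(\xi^e)^2\,2^{-|Y(\xi)|}.$$

The quantity $J$ depends only on $e$ and $\omega$. The expectation that we want to bound is at most $2(\mathrm E\,J)^{1/2}$, so it remains to prove that $\mathrm E\,J\le\delta$.

Define a random labeling, independently at each vertex. At $w$, choose $\xi$ with probability $\hat B(\xi)^2$, and choose $y_w$ uniformly from $Y(\xi)$. This is possible because (3.1) forces $\xi(1)=1$, so that $|Y(\xi)|$ is odd. At $u$, draw $\omega$ and then choose a functional $\zeta$ with probability $\hat\Phi(\zeta)^2$. Let $x_u$ be any $x$ whose indicator function $1_x\in\mathcal F_u$ has $\zeta(1_x)=1$, or an arbitrary label if there is none.

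If $\zeta=\xi^e$, then $\zeta(1_x)$ is the parity of the number of $y\in Y(\xi)$ with $\pi_e(y)=x$. Hence a suitable $x$ exists, and $x_u\in\pi_e(Y(\xi))$. In this case $e$ is satisfied with probability at least $1/|Y(\xi)|\ge2^{-|Y(\xi)|}$. By regularity $e$ is a uniform edge, so the expected fraction of satisfied edges is at least $\mathrm E\,J$. Thus $\mathrm E\,J\le\delta$. ∎

A test is *proper* if the 324 masks in (3.2) are linearly independent. Let $\ell$ be an integer with $1\le\ell\le\nu/400$, and set

$$M=2^{324\ell}.$$

A *bundle* is a sequence of $\ell$ proper tests whose vertex sets $\{u,w_1,\dots,w_9\}$ are pairwise disjoint. Its positions are those read by its tests. A *view* of the bundle is an assignment to these positions which passes all $\ell$ tests, and a table passes the bundle if its restriction is a view.

A random bundle is drawn one test at a time, each conditioned on being proper and disjoint from the earlier tests. The next theorem contains all that we need about bundles.

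**Theorem 3.4.** *Every bundle has $1053\ell$ positions and exactly $M$ views. Moreover:*

a) *A given position belongs to a random bundle with probability at most $18\ell/\nu$.*

b) *If the instance has value at most $\delta$, then each table passes a random bundle with probability at most $2^{-\ell}M^{-2}$.*

c) *If the instance has value 1, then there is a random table whose restriction to any bundle is uniformly distributed on the views of that bundle.*

Proof: We first show that a proper test reads $324+729=1053$ distinct positions. The $f_{ij}$ have distinct masks. At a vertex $w$ we must check that no two of the functions read differ by a constant.

The coefficient of $z'_w$ is zero for the functions $h_{ti}$ and $h'_{tj}$, and these are distinguished from each other by their masks. For the remaining functions this coefficient is the mask of $g_{tj}$, which is nonzero and determines $(t,j)$. For fixed $(t,j)$, the functions $f_{ij}^{e_t}+h_{ti}h'_{tj}$ depend on $z_u$ through distinct nonzero linear forms. Thus the positions are distinct. The values at the functions (3.2) may therefore be assigned freely, and (3.3) determines the rest. This gives $M$ views.

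A random test is improper with probability less than $2^{324}/2^{326}=1/4$. Each of its vertices is uniform on its side, so it meets an earlier test of the bundle with probability at most $(1+81)\ell/\nu<1/4$. Conditioning thus multiplies probabilities by at most 2. An unconditioned test contains a given vertex with probability at most $9/\nu$, and a) follows. By Lemma 3.3 the probability in b) is at most $2^{-727\ell}\le2^{-\ell}M^{-2}$.

For c), fix a labeling that satisfies every edge, choose all $z_u,z_w,z'_w$ independently and uniformly, and let the table evaluate each function at this point. Then (3.1) and (3.3) always hold. In a bundle, the functions (3.2) at a given vertex come from one test and have linearly independent masks. Hence the values of all the functions $f,h,h'$ in the bundle are jointly uniform. Given all $z_u$ and $z_w$, the variables $z'_w$ make the values of the functions $g$ jointly uniform as well. The view is therefore uniform. ∎

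## 4. Complexity of the Approximation Problem

Following Feige, Goldwasser, Lovász, Safra, and Szegedy [1996], we want columns to represent views, and conflicting views to be adjacent. Sampling many bundles amplifies the gap, as in Zuckerman [1996]. Bundles of nearly linear size were used for the clique problem by Chalermsook et al. [2017]. The additional difficulty here is to express the conflicts with very few rows.

We begin with the usual passage from a fractional coloring to a coloring.

**Lemma 4.1.** *Let $B$ be a matrix with $N$ columns, and let $K$ and $T\ge\ln N$ be positive integers. Suppose that a random group contains each column with probability $1/K$. If $A$ is obtained by repeating each column of $B$ exactly $T$ times, then $\chi(A)\le4TK$.*

Proof: Draw $4TK$ independent groups, and let $Z$ be the number that contain a given column. Then

$$\mathrm{Prob}\{Z<T\}\le e^T\,\mathrm E\,e^{-Z}\le\exp\big(T-4T(1-e^{-1})\big)\le e^{-3T/2}<1/N.$$

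Thus for some outcome every column lies in at least $T$ of the groups. Assign its $T$ copies to different ones. ∎

To motivate the next construction, suppose that the columns fall into $q$ classes and that a group can take one column from each class. The gap is then at most $q$, so we can afford only about $q^2$ rows. On the other hand, two of our views will share nearly $\log n$ positions. A row for each shared position would lose a factor of nearly $(\log n)^{1/2}$ in the ratio.

Lines in a finite plane avoid this loss, because two lines with different slopes always meet. This gadget is used for set packing by Lee, Svensson, and Thiery [2024]. A plane has many points, so it must be shared by many pairs of classes. We arrange this by giving each column two views.

**Theorem 4.2.** *Given a label cover instance as in Section 3 and an integer $1\le\ell\le\nu/400$, let $n=2^{2592\ell+2}$. A square matrix $A$ of order $n$ with the following properties can be constructed in randomized time polynomial in $n$ and $\nu$.*

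a) *If the value is 1, then $\chi(A)\le8n^{1/2}$ and $\alpha(A)\ge n^{1/2}/2$.*

b) *If the value is at most $\delta$, then $\alpha(A)\le((c+1)\nu/\ell)^2$ with probability $1-o(1)$.*

c) *In either case $\chi(A^T)\le2n^{1/2}$.*

Proof: Let $Q=M^2$, so that $n=4Q^4$. Draw $Q$ independent bundles, numbered $1,\dots,Q$. Let $\mathbf F$ be the field with $2Q$ elements, and list its elements as $p_1,\dots,p_Q,q_1,\dots,q_Q$.

For each pair $\{a,a'\}$ of distinct indices, restrict the views of bundles $a$ and $a'$ to their common positions. There are at most $2M\le2Q$ different restrictions, and we name them by distinct elements of $\mathbf F$. For a view $\sigma$ of either bundle, let $\kappa_{\{a,a'\}}(\sigma)$ be the name of its restriction.

We first define a matrix $B$. Its columns are the quadruples

$$(a,\sigma,b,\tau),\qquad 1\le a,b\le Q,$$

where $\sigma$ is a view of bundle $a$ and $\tau$ is a view of bundle $b$. There are $Q^2M^2=Q^3$ columns.

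There is one row for each ordered pair $(a,b)$. In addition, each unordered pair of distinct indices has a *first plane* and a *second plane*, and a plane consists of one row for each $(x,y)\in\mathbf F^2$. The number of rows is

$$Q^2+Q(Q-1)\cdot4Q^2\le n.$$

Column $(a,\sigma,b,\tau)$ has a nonzero in row $(a,b)$. For each $a'\ne a$, it has nonzeroes in the first plane of $\{a,a'\}$ along the line

$$y=\kappa_{\{a,a'\}}(\sigma)\,x+\begin{cases}p_b,&a<a',\\ q_b,&a>a'.\end{cases}$$

For each $b'\ne b$, it has nonzeroes in the second plane of $\{b,b'\}$ along the line

$$y=\kappa_{\{b,b'\}}(\tau)\,x+\begin{cases}p_a,&b<b',\\ q_a,&b>b'.\end{cases}$$

All other entries are zero. To obtain $A$, repeat each column $T=4Q$ times and add zero rows until there are $n$ rows.

To prove a), let $P$ and $P'$ be independent copies of the random table of Theorem 3.4. Let $\sigma_a$ be the restriction of $P$ to bundle $a$, and $\tau_b$ the restriction of $P'$ to bundle $b$. We claim that the $Q^2$ columns $(a,\sigma_a,b,\tau_b)$ form a group.

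Each row $(a,b)$ meets just one of these columns. The first plane of $\{a,a'\}$ meets the $2Q$ columns with first index $a$ or $a'$. Their lines have the same slope, because $\sigma_a$ and $\sigma_{a'}$ come from the same table, and they have different intercepts. These lines are therefore disjoint. The same argument applies to the second planes, and the claim follows.

Hence $\alpha(A)\ge Q^2=n^{1/2}/2$. The random group contains each column of $B$ with probability $M^{-2}=1/Q$, and $T\ge\ln Q^3$. Lemma 4.1 now gives $\chi(A)\le16Q^2=8n^{1/2}$.

To prove b), let $r=\lceil(c+1)\nu/\ell\rceil$. By Theorem 3.4, a fixed table passes at least $r$ of the bundles with probability at most

$$Q^r\big(2^{-\ell}M^{-2}\big)^r=2^{-\ell r}\le2^{-(c+1)\nu}.$$

There are at most $2^{c\nu}$ tables. Thus, except with probability $2^{-\nu}$, every table passes at most $r-1$ bundles. Assume that this is so, and consider any group of columns of $A$.

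For each first index $a$ that occurs in the group, select one column with this index, and let $\sigma_a$ be its first view. If $a\ne a'$ both occur, the selected columns have disjoint lines in the first plane of $\{a,a'\}$. The slopes are then equal, so $\sigma_a$ and $\sigma_{a'}$ agree on their common positions. Consequently one table extends all the $\sigma_a$, and at most $r-1$ first indices occur.

In the same way, at most $r-1$ second indices occur. Row $(a,b)$ allows only one column for each pair of indices, so the group has at most $(r-1)^2$ columns. This proves b).

For c), note that $Q$ is even, so the pairs of distinct indices can be divided into $Q-1$ perfect matchings. Fix a matching and an element $x\in\mathbf F$, and collect the rows with this coordinate $x$ in the first planes of the matching. A column meets exactly one of these planes, and its line has one point with coordinate $x$. These rows thus form a group for $A^T$. Treat the second planes in the same way, and put the rows $(a,b)$ and the zero rows in one further group. The total is $2(Q-1)\cdot2Q+1\le2n^{1/2}$. ∎

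The main result follows by choosing $\ell$.

**Theorem 4.3.** *Let $\varepsilon>0$, and consider square matrices of order $n$.*

a) *Under rSH, no randomized polynomial algorithm distinguishes matrices with $\chi(A)\le8n^{1/2}$ from matrices with $\alpha(A)\le(\log n)^\varepsilon$. Moreover, no randomized polynomial algorithm has ratio $n^{1/2}/(\log n)^\varepsilon$.*

b) *Under rQP, both statements hold with $2^{(\log n)^\varepsilon}$ in place of $(\log n)^\varepsilon$.*

Proof: Apply Lemma 3.2 and Theorem 4.2 to a formula of large size $s$. For a), choose $\eta>0$ with $2\eta<\varepsilon(1-\eta)$, and set $\ell=\lceil\nu^{1-\eta}\rceil$. A satisfiable formula gives $\chi(A)\le8n^{1/2}$. An unsatisfiable formula gives, with probability $1-o(1)$,

$$\alpha(A)\le(c+1)^2\nu^{2\eta}\le\ell^{\varepsilon}\le(\log n)^\varepsilon.$$

A polynomial algorithm that distinguishes the two cases would decide satisfiability in time $2^{O(\ell)}=2^{O(s^{1-\eta/2})}$, contrary to rSH.

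For b), set $\ell=\lceil(3\log\nu)^{1/\varepsilon}\rceil$. Then $n=2^{(\log s)^{O(1)}}$, and in the unsatisfiable case $\alpha(A)\le\nu^3\le2^{(\log n)^\varepsilon}$. A distinguishing algorithm would contradict rQP.

For the statements about ratios, use the results just proved with $\varepsilon/2$. An algorithm with ratio $n^{1/2}/(\log n)^\varepsilon$ produces at most $8n/(\log n)^\varepsilon$ groups in the first case. By (2.1), at least $n/(\log n)^{\varepsilon/2}$ groups are needed in the second. The algorithm would thus distinguish the cases for large $n$. The argument for b) is the same. ∎

The construction also applies to two related problems. The first is distance-2 coloring, in which vertices at distance at most 2 must have different colors; McCormick [1983] studied it in connection with Hessian matrices. The second is set packing, in which we seek the largest number of disjoint members of a family of subsets of an $n$-element set. Here the ratio $O(n^{1/2})$ is achievable (Halldórsson, Kratochvíl, and Telle [2000]).

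**Corollary 4.4.** *Under rSH, for every $\varepsilon>0$, no randomized polynomial algorithm has ratio $n^{1/2}/(\log n)^\varepsilon$ for any of the following problems: the partition problem for symmetric matrices of order $n$ with nonzero diagonal, distance-2 coloring of bipartite graphs with $n$ vertices, and set packing on $n$ elements.*

Proof: With $A$ as in Theorem 4.2, let

$$H=\begin{pmatrix}I&A\\A^T&I\end{pmatrix}.$$

The two halves of the columns of $H$ induce $G(A^T)$ and $G(A)$. Hence

$$\chi(A)\le\chi(H)\le\chi(A)+2n^{1/2},$$

and the proof of Theorem 4.3 applies with 10 in place of 8. The colorings of $G(H)$ are exactly the distance-2 colorings of the bipartite graph of $A$. For set packing, regard the columns of $A$ as sets of rows, retain one copy of each, and use the two bounds on $\alpha(A)$. In each case constant factors are absorbed by decreasing $\varepsilon$. ∎

We now turn to smaller ratios and to algorithms that are not polynomial. Chalermsook, Laekhanukit, and Nanongkai [2013] obtained a result of the following type for independent sets in general graphs. Logarithmic factors do not matter here, so the planes are not needed.

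**Theorem 4.5.** *Let $0<\gamma<1/2$ and $0<\mu<2\gamma$. Under rSH, no randomized algorithm with ratio $n^{1/2-\gamma}$ on square matrices of order $n$ runs in time $2^{O(n^\mu)}$.*

Proof: Choose $\gamma'$ with $\mu<2\gamma'<2\gamma$, and define $\theta>0$ by $1+4\theta=1/(2\gamma')$. Apply Lemma 3.2 to a large formula, and set $\ell=\lceil(\theta\log\nu)/324\rceil$, so that $M$ is of order $\nu^\theta$. Draw $Q=\nu M^2$ independent bundles.

Form a matrix with a column $(a,\sigma)$ for each view $\sigma$ of each bundle $a$. For each $a$, include a row with nonzeroes in all columns $(a,\sigma)$. For each ordered pair $a\ne a'$ and each position $j$ common to the two bundles, include a row with nonzeroes in the columns $(a,\sigma)$ with $\sigma(j)=0$ and the columns $(a',\sigma')$ with $\sigma'(j)=1$. The groups are then exactly the sets of views, with distinct indices $a$, that extend to a common table.

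By Theorem 3.4, the expected number of rows is at most

$$Q+Q^2\cdot1053\ell\cdot18\ell/\nu=O(\ell^2\nu M^4).$$

Let $n=\ell^3\nu M^4$. By Markov's inequality there are at most $n$ rows with probability $1-o(1)$. Repeat each column $M$ times, which gives $\nu M^4$ columns, and add zero rows and columns to obtain a matrix $A$ of order $n$. The zero columns do not affect $\chi(A)$.

If the formula is satisfiable, then Theorem 3.4 and Lemma 4.1, with $T=K=M\ge\ln(\nu M^3)$, give $\chi(A)\le4M^2$.

If it is not, let $r=(c+6)\nu$. A fixed table passes at least $r$ bundles with probability at most

$$\binom Qr M^{-2r}\le(e\nu/r)^r\le2^{-r}.$$

Thus with probability $1-o(1)$ no table does so. Every group then has fewer than $r$ nonzero columns, and $\chi(A)\ge M^4/(c+6)$.

Since $\nu=n^{2\gamma'+o(1)}$, the quotient of the two bounds is $n^{1/2-\gamma'-o(1)}$, which exceeds $n^{1/2-\gamma}$ for large $n$. The supposed algorithm would decide satisfiability in time $2^{s^{\mu/(2\gamma')+o(1)}}$, contrary to rSH. ∎

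## 5. Graph Coloring Algorithms

The *sequential algorithm* takes the vertices in some order and gives each the least color not already used on a neighbor. It performs well on columns with few nonzeroes. For the other columns we remove large groups greedily, as in Johnson [1974], and find these groups by a bounded search.

**Algorithm.** Let $L$ be a positive integer. Call a column *light* if it has at most $m^{1/2}/L$ nonzeroes, and *heavy* otherwise. Color the light columns by the sequential algorithm. While heavy columns remain, find by exhaustive search a largest group of at most $L^2$ of them, give it a new color, and remove it.

**Theorem 5.1.** *On an $m$ by $n$ matrix $A$, this algorithm runs in time $n^{O(L^2)}m^{O(1)}$ and uses at most*

$$\frac{2m^{1/2}}{L}\,\rho_{\max}+(2+2\ln L)\,\chi(A)$$

*colors.*

Proof: The time bound is clear. A light column has at most $\rho_{\max}m^{1/2}/L$ neighbors, so the light columns receive at most $1+\rho_{\max}m^{1/2}/L$ colors.

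The matrix has at most $m\rho_{\max}$ nonzeroes, and hence at most $L\rho_{\max}m^{1/2}$ heavy columns. The algorithm therefore removes at most $\rho_{\max}m^{1/2}/L$ groups of size exactly $L^2$.

Write $\chi=\chi(A)$. When no group of size $L^2$ remains, fewer than $L^2\chi$ columns remain. Each later step removes a largest remaining group, and hence at least a fraction $1/\chi$ of the remaining columns. After $\lceil2\chi\ln L\rceil$ such steps at most $\chi-1$ columns are left. This phase thus uses at most $(1+2\ln L)\chi$ colors. Adding the three bounds completes the proof. ∎

Three choices of $L$ are of interest: $\lceil4/\varepsilon\rceil$, $\lceil4(\log n)^\varepsilon\rceil$, and $\lceil4n^\gamma\rceil$. In view of (2.1) they give the following result, which needs no hypothesis.

**Corollary 5.2.** *Fix $\varepsilon>0$ and $0<\gamma<1/2$. For square matrices of large order $n$ there are deterministic algorithms with*

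a) *ratio $\varepsilon n^{1/2}$ and polynomial time;*

b) *ratio $n^{1/2}/(\log n)^\varepsilon$ and time $2^{O((\log n)^{1+2\varepsilon})}$;*

c) *ratio $n^{1/2-\gamma}$ and time $2^{O(n^{2\gamma}\log n)}$.*

Part c) and Theorem 4.5 show that, under rSH, the exponent $2\gamma$ is optimal. Part b) explains why Theorem 4.3 a) is not stated as an NP-hardness result. If that approximation problem were NP-hard, then every problem in NP would have a quasi-polynomial algorithm.

## 6. Band Problems

A matrix has bandwidth $\beta=1+\beta_\ell+\beta_u$ if $\beta_\ell$ and $\beta_u$ are the least nonnegative integers such that $a_{ij}\ne0$ implies $-\beta_u\le i-j\le\beta_\ell$. Adjacent columns then have indices that differ by less than $\beta$, and any $t$ consecutive columns have their nonzeroes in at most $t+\beta-1$ rows.

Coleman and Moré [1981, Theorems 5.3 and 5.4] proved that two particular orderings make the sequential algorithm optimal when $A$ is dense within the band. We now drop the density assumption. A local form of their Lemma 4.2 gives an upper bound for every ordering.

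**Theorem 6.1.** *If $A$ is a nonzero matrix with bandwidth $\beta$, then the sequential algorithm, with any ordering, uses at most $(3\beta-2)^{1/2}\rho_{\max}$ colors.*

Proof: Let $v$ be a column with the largest color $p$. For each $j\le p$, either $v$ or one of its neighbors has color $j$, and that column has a neighbor of each color $i<j$. Hence at least $p(p-1)/2$ edges have an endpoint among $v$ and its neighbors.

These columns lie among $2\beta-1$ consecutive columns, so all these edges arise from at most $3\beta-2$ rows. Thus

$$p(p-1)\le(3\beta-2)\,\rho_{\max}(\rho_{\max}-1).$$

If $p>(3\beta-2)^{1/2}\rho_{\max}$, then also $p-1>(3\beta-2)^{1/2}(\rho_{\max}-1)$, and the inequality fails. ∎

The next result shows that the constant can be made arbitrarily small but that, under rSH, little more is possible.

**Theorem 6.2.** *Let $\varepsilon>0$. There is a polynomial algorithm with ratio $\varepsilon\beta^{1/2}$ on all matrices of sufficiently large bandwidth $\beta$. Under rSH, no randomized polynomial algorithm has ratio $\beta^{1/2}/(\log\beta)^\varepsilon$.*

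Proof: Divide the columns into consecutive blocks of $\beta$ columns, the last possibly shorter. Each block has nonzeroes in fewer than $2\beta$ rows. Apply the algorithm of Section 5 to each block, restricted to these rows.

There are no edges between nonconsecutive blocks, so the odd blocks can share one set of colors and the even blocks another. By Theorem 5.1 and (2.1), the ratio is at most $4(2\beta)^{1/2}/L+4+4\ln L$. The first statement follows with $L=\lceil12/\varepsilon\rceil$.

The matrices of Theorem 4.2 satisfy $4Q\le\rho_{\max}\le\beta<2n$, so their bandwidth tends to infinity with $n$. For large $n$ it follows that $\beta^{1/2}/(\log\beta)^\varepsilon\le n^{1/2}/(\log n)^{\varepsilon/2}$. The proof of Theorem 4.3 excludes this ratio on these matrices. ∎

## 7. Concluding Remarks

Under rSH, no polynomial algorithm improves the worst-case guarantee of the sequential algorithm by even a small power of $\log n$. This is an asymptotic statement, and the constants in the reduction are very large. It does not conflict with the nearly optimal results that Coleman and Moré observed on practical problems. It also concerns only consistent partitions, and not other methods for determining a Jacobian matrix.

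A small gap remains, since we have not decided whether some polynomial algorithm has ratio $o(n^{1/2})$. It would also be of interest to choose the bundles deterministically, so that the lower bounds could rest on the deterministic Satisfiability Hypothesis.
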